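\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\ind{\mathbf{1}}
\def\T{\mathcal{T}}
\def\dd{\mathrm{d}}
\def\sq{\mathrm{SQF}}

\title[Best possible empty queue probabilities]{Shortest Queue First and
the best possible empty queue probability for two symmetric queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A single server attends two parallel queues with independent Poisson
arrivals of equal rates, a common general service time distribution and
total load $\varrho<1$. We ask how large the empty queue probability,
averaged over the two queues, can be made. For every service time
distribution, the Shortest Queue First (SQF) policy is shown to be optimal
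among non-anticipating policies. The supremum of its empty queue
probability over all distributions is
$$
1-\frac{3\varrho}{4}+\frac{1-\varrho}{4}\,\log\frac{1}{1-\varrho}.
$$
We then determine the optimum for a server that knows all future arrivals,
by means of a sample path identity with fair queueing that holds for
arbitrary inputs. The same expression turns out to be the infimum of this
second optimum over all distributions. Knowledge of the future can multiply
the logarithmic term by at most $4/\pi$, and this constant is approached in
heavy traffic when service times have finite variance.
\end{abstract}

\maketitle

\section{Introduction}

Two queues $\sharp1$ and $\sharp2$, with workloads $U_1$ and $U_2$, share a
preemptive server of unit speed. The Shortest Queue First (SQF) policy gives
the server to the non-empty queue holding the least work, ties going to
queue $\sharp1$. Unless otherwise stated, we work in the \emph{symmetric
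case}, where
\begin{itemize}
\item the queues receive independent Poisson streams of rate $\lambda/2$;
\item service times are independent copies of a positive variable $\T$ with
arbitrary distribution and mean $1/\mu$, and $\varrho=\lambda/\mu<1$.
\end{itemize}

For exponential $\T$, Guillemin and Simonian \cite{GS} expressed the
stationary probability $\P(U_1=0)$ under SQF through a series of iterates of
an algebraic function. They found numerically that it tends to about $0.251$
as $\varrho\uparrow1$. Their benchmark is the value $1-\varrho/2$ obtained
by a queue with Head of Line (HoL) priority. Only one queue can have that
priority, so the benchmark does not tell how much could be gained for both.
Denote by $p$ the long-run fraction of time that a queue is empty, averaged
over the two queues; under SQF, $p=\P(U_1=0)$.

\begin{problem}\label{pb}
For a given load $\varrho$, find how far $p$ can be increased by changing
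the service policy, by changing the distribution of $\T$, or by revealing
future arrivals to the server.
\end{problem}

The answer is best stated in terms of the number $c$ defined by
\begin{equation}\label{defc}
p=1-\frac{3\varrho}{4}+\frac{1-\varrho}{4}\,c.
\end{equation}
Let $c_\sq$ be its value under SQF and $c^*$ its largest value when the
future is known. We prove that no non-anticipating policy exceeds $c_\sq$,
and that
\begin{equation}\label{chain}
e^\varrho-1\;\le\;c_\sq\;\le\;\ell\;<\;c^*\;\le\;\frac4\pi\,\ell,
\qquad\text{where }\ \ell=\log\frac1{1-\varrho},
\end{equation}
for every distribution of $\T$. At each load, $\ell$ is both the supremum of
$c_\sq$ and the infimum of $c^*$ over all distributions. The constant
$4/\pi$ is best possible as $\varrho\uparrow1$. We do not claim that the
first inequality in \eqref{chain} is sharp.

The probability computed in \cite{GS} is thus the optimal one for
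exponential service times, and its limit at $\varrho=1$ is exactly $1/4$.
We know of no earlier optimality result or sharp distribution-free bound for
this probability. The closest studies are the following.
\begin{itemize}
\item[-] SQF with two asymmetric exponential queues is solved in \cite{GS2}.
Atar and Cohen \cite{AC} obtain a Walsh Brownian motion as heavy traffic
limit of a system where the shortest queue is served. Both works describe a
fixed policy.
\item[-] The \emph{Shortest Remaining Processing Time} (SRPT) policy is SQF
with a separate queue for each job. It minimizes the number of jobs on every
sample path \cite{Sch}. Wierman, Harchol-Balter and Osogami \cite{WHO} give
nearly insensitive bounds for it, in which $\ell$ bounds the mean number of
jobs from below. In our setting a queue can grow while it is served, and SQF
is not optimal on every sample path. Nor do we have an analogue of the
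explicit mean value formula available for SRPT.
\item[-] \emph{Fair queueing} splits the server among the non-empty queues.
For two queues it is a coupled processor model, solved by boundary value
methods in \cite{FI,KMM} for exponential service times and in \cite{CB} for
general ones. For jobs that are all present at time $0$, sharing the server
is known to double the optimal waiting cost \cite{MPT,KC}. We show that this
factor stays exact for two queues with arbitrary arrivals.
\end{itemize}

The paper is organized as follows. Section \ref{MA} defines the policies and
gives the balance equation for SQF. Section \ref{OPT} proves the optimality
of SQF, and Section \ref{EQP} bounds its empty queue probability.
Anticipating policies are treated in Section \ref{ANT}, and Section \ref{CL}
concludes. The Appendix contains an asymmetric counterexample and the proof
of a classical integral formula.

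\section{Markovian analysis}\label{MA}

\subsection{Evolution equations}

The system starts empty. If $A_i(t)$ is the work brought to queue $\sharp i$
during $[0,t]$ and $I_i(t)\ge0$ is its service rate, then
$$
U_i(t)=A_i(t)-\int_0^tI_i(s)\,\dd s,\qquad i=1,2.
$$
We require that $I_i=0$ when $U_i=0$, and that $I_1+I_2=1$ when the total
workload $U=U_1+U_2$ is positive. The second condition costs nothing. Given
a policy that idles, use its rate $I_1$ together with $1-I_1$ while both
queues are non-empty, and otherwise serve the non-empty queue at full speed.
Neither workload is increased by this change.

A policy is \emph{non-anticipating} if its rates are progressively
measurable for a filtration to which the inputs are adapted and of which
their future increments are independent. Such a policy may randomize and may
use the size of every job that has arrived. An \emph{anticipating} policy
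may depend measurably on the whole input.

Under every policy, $U$ is the workload of the same $M/G/1$ queue. We use
three classical facts about it \cite{Asm}. First, its long-run idle fraction
is $1-\varrho$, so that $\E U(t)=o(t)$. Second, it empties from level $u$ in
mean time $u/(1-\varrho)$. Third, its stationary distribution is given by
the Pollaczek--Khinchine formula
\begin{equation}\label{PK}
\P(U\le u)=(1-\varrho)\sum_{n\ge0}\varrho^n\,\P(Z_1+\dots+Z_n\le u),
\end{equation}
where $Z_0,Z_1,\dots$ are independent with density $\mu\P(\T>z)$, $z>0$.

Define the \emph{overlap} of the two queues and its rate by
$$
O(t)=\int_0^t\ind_{\{U_1(s)>0,\,U_2(s)>0\}}\,\dd s,\qquad
\beta=\liminf_{t\to\infty}\frac{\E O(t)}{t}.
$$
The quantities $p$ and $c$ of the Introduction then satisfy
$$
p=\limsup_{t\to\infty}\frac1{2t}\,\E\int_0^t
\big(\ind_{\{U_1(s)=0\}}+\ind_{\{U_2(s)=0\}}\big)\dd s
=1-\frac{\varrho+\beta}{2}
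$$
and
\begin{equation}\label{betac}
2\beta=\varrho-(1-\varrho)c.
\end{equation}
Problem \ref{pb} therefore amounts to minimizing the overlap.

\subsection{Infinitesimal generator}

Let $X=\min(U_1,U_2)$ and $Y=\max(U_1,U_2)$. Under SQF, the pair $(X,Y)$ is
a Markov process on $\{0\le x\le y\}$. Between arrivals it follows the flow
$\phi_t$ that lowers $x$ at unit speed down to $0$, and then lowers $y$.
Since the two inputs have the same law, its jumps can be generated by two
independent streams of jobs, each of rate $\lambda/2$:
\begin{itemize}
\item a job of the \emph{short stream} moves $(x,y)$ to
$(\min(x+\T,y),\max(x+\T,y))$;
\item a job of the \emph{long stream} moves $(x,y)$ to $(x,y+\T)$.
\end{itemize}
The generator is $\mathcal A=\mathcal D+\mathcal J$, where $\mathcal Df$ is
the right derivative of $f$ along the flow and
$$
\mathcal Jf(x,y)=\frac\lambda2\,\E\big[f(\min(x+\T,y),\max(x+\T,y))
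+f(x,y+\T)-2f(x,y)\big].
$$

Suppose that $f$ is measurable, is uniformly Lipschitz along the flow, and
changes by at most a constant times $1+\T$ when a job of size $\T$ arrives.
In the stationary regime we then have
\begin{equation}\label{bal}
\E\,\mathcal Af(X,Y)=0.
\end{equation}
Indeed, the process regenerates at the ends of busy periods, and the cycles
have finite mean. The increments of $f$ over a cycle sum to zero. By the
compensation formula, the sum of its jumps has the same mean as the integral
of $\mathcal Jf$. Dividing by the mean cycle length gives \eqref{bal}.

Throughout the paper, we write
$$
R(u)=\frac\lambda2\,\E\min(\T,u)=\frac\lambda2\int_0^u\P(\T>z)\,\dd z,
\qquad R(\infty)=\frac\varrho2.
$$

\begin{prop}\label{formula}
In the stationary regime of SQF,
\begin{equation}\label{csqf}
c_\sq=\frac{2}{1-\varrho}\int_0^\infty\P(Y-X\le v)\,\dd R(v).
\end{equation}
\end{prop}

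\begin{proof}
For $f(x,y)=x$ we have $\mathcal Af=-\ind_{\{x>0\}}+R(y-x)$. Hence
$\beta_\sq=\E R(Y-X)$ by \eqref{bal}, and \eqref{betac} gives
$(1-\varrho)c_\sq=2\,\E[R(\infty)-R(Y-X)]$.
\end{proof}

\begin{remark}
For exponential $\T$, formula \eqref{csqf} reads
$c_\sq=\varrho+2\varrho M(0)/(1-\varrho)$, where
$M(0)=\E[e^{-\mu(U_2-U_1)};U_1<U_2]$ is the value at $0$ of the auxiliary
function $M$ of \cite{GS}.
\end{remark}

\section{Optimality of the SQF policy}\label{OPT}

Serving the shorter queue can turn out to be a mistake. Start from
$(U_1,U_2)=(2,3)$, and let a single job of size $10$ join queue $\sharp1$ at
time $1$. The overlap is $4$ under SQF and $3$ if queue $\sharp2$ is served
first. We show that the stability condition $\varrho<1$ makes such reversals
rare enough for SQF to be optimal on average.

\subsection{Preliminary results}

Let $V(x,y)$ be the expected overlap under SQF, starting from $(x,y)$, until
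the system is first empty. Note that $0\le V(x,y)\le(x+y)/(1-\varrho)$.

\begin{lemma}\label{transfer}
If $x,\delta\ge0$ and $x+\delta\le y-\delta$, then
\begin{equation}\label{tr}
(1-\varrho)\,\delta\;\le\;V(x+\delta,y-\delta)-V(x,y)\;\le\;\delta.
\end{equation}
\end{lemma}

\begin{proof}
Run $(X,Y)$ from $(x,y)$ and $(X',Y')$ from $(x+\delta,y-\delta)$ with the
same short stream and the same long stream. Their totals agree at all times,
so they empty together, and the gap $g=X'-X$ also equals $Y-Y'$. Up to the
emptying time, let $t_+$ be the time spent with $X'>0=X$ and $t_-$ the time
spent with $X>0=X'$. The difference in \eqref{tr} equals $\E(t_+-t_-)$.

A job of the long stream leaves $g$ unchanged. A job of the short stream
cannot increase $|g|$, because
$$
|\min(X'+\T,Y')-\min(X+\T,Y)|\le\max(|X'-X|,|Y'-Y|)=|g|.
$$
Between arrivals, $|g|$ decreases at unit speed when exactly one of $X,X'$
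vanishes, and is constant otherwise. Thus $t_++t_-\le\delta$, which gives
the upper bound.

Let $A(t)$ be the work brought by the short stream during $[0,t]$, and
consider the event $\mathcal E=\{A(t)\le t\text{ for all }t\ge0\}$. The
variable $\sup_t(A(t)-t)$ is distributed as the stationary workload of an
$M/G/1$ queue with load $\varrho/2$. Hence $\P(\mathcal E)=1-\varrho/2$
\cite{Tak}. Let $\sigma$ be the first zero of $X'$. On $\mathcal E$, an
induction over the arrivals shows that for $t\le\sigma$,
$$
X(t)\le X'(t)=x+\delta+A(t)-t\le y-\delta\le Y'(t)\le Y(t),
$$
and that no arrival up to $\sigma$ reverses the order of the two queues in
either system. These arrivals therefore leave $g$ unchanged. Since
$g(\sigma)=0$, we get $t_+=\delta$ and $t_-=0$ on $\mathcal E$. Outside
$\mathcal E$ we still have $t_+-t_-\ge-\delta$. Consequently
$\E(t_+-t_-)\ge(1-\varrho/2)\delta-(\varrho/2)\delta$.
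\end{proof}

\begin{lemma}\label{reg}
The function $V$ is locally Lipschitz, and for $y>0$,
\begin{equation}\label{poisson}
\mathcal DV(x,y)+\mathcal JV(x,y)=-\ind_{\{x>0\}}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\phi_t(x,y)=(x_t,y_t)$. For $0\le h\le x+y$, conditioning on the
first arrival gives
\begin{equation}\label{first}
V(x,y)=e^{-\lambda h}V(x_h,y_h)+\int_0^he^{-\lambda t}
\big[\ind_{\{x_t>0\}}+(\mathcal JV+\lambda V)(x_t,y_t)\big]\dd t.
\end{equation}
The integrand is locally bounded, since $V$ grows at most linearly and
$\E\T<\infty$. So $V$ is Lipschitz along the flow, uniformly on bounded
sets. Two nearby states can be compared by letting the one with the larger
total flow until the totals agree, and then applying \eqref{tr}. This proves
the first claim. By dominated convergence $\mathcal JV$ is then continuous,
and differentiating \eqref{first} at $h=0$ gives \eqref{poisson}.
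\end{proof}

\subsection{Comparison with other policies}

For any policy, let $J(t)$ be the service rate of the longer queue when
$0<X(t)<Y(t)$, and set $J(t)=0$ otherwise. The number
$\eta=\liminf_{t\to\infty}t^{-1}\E\int_0^tJ(s)\,\dd s$ measures how much the
policy departs from SQF.

\begin{theorem}\label{optimal}
In the symmetric case, for any distribution of $\T$ and any $\varrho<1$,
every non-anticipating policy satisfies
$$
p\le p_\sq-\frac{1-\varrho}{2}\,\eta.
$$
In particular, SQF maximizes $p$ among these policies.
\end{theorem}

\begin{proof}
Let $(X,Y)$ be the ordered workloads under the given policy. By Lemma
\ref{reg}, $V(X(t),Y(t))$ is absolutely continuous between arrivals. Suppose
that the state at time $t$ is $(x,y)$ with $y>0$, and let $h>0$ be small.

If $0<x<y$, the state at time $t+h$ is $(x-h+\delta,y-\delta)$ with
$\delta=\int_t^{t+h}J(s)\,\dd s$. Lemma \ref{transfer} gives
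$$
V(X(t+h),Y(t+h))\ge V(\phi_h(x,y))+(1-\varrho)\delta.
$$
If $0<x=y$, then $J(t)=0$. The state at time $t+h$ has the same total as
$\phi_h(x,y)$ and its minimum is at least $x-h$, so its value is at least
$V(\phi_h(x,y))$. If $x=0$, the state at time $t+h$ is $\phi_h(x,y)$. Using
\eqref{poisson}, and including the idle periods, we obtain for almost every
$t$
\begin{equation}\label{drift}
\frac{\dd}{\dd t}V(X,Y)+\mathcal JV(X,Y)\ge
-\ind_{\{X>0\}}+(1-\varrho)J+\mathcal JV(0,0)\,\ind_{\{U=0\}}.
\end{equation}
For SQF, $J=0$ and \eqref{drift} is an equality.

Because the policy is non-anticipating, the jumps of $V(X,Y)$ during $[0,t]$
have mean sum $\E\int_0^t\mathcal JV(X,Y)\,\dd s$. They are integrable by
the linear bound on $V$. Integrating \eqref{drift} therefore yields
$$
\E O(t)\ge\mathcal JV(0,0)\,\E\!\int_0^t\ind_{\{U=0\}}\dd s
+(1-\varrho)\,\E\!\int_0^tJ\,\dd s-\E V(X(t),Y(t)).
$$
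Here $\E V(X(t),Y(t))\le\E U(t)/(1-\varrho)=o(t)$. Dividing by $t$, we find
$\beta\ge(1-\varrho)\mathcal JV(0,0)+(1-\varrho)\eta$, while
$\beta_\sq=(1-\varrho)\mathcal JV(0,0)$. The result follows from
$p=1-(\varrho+\beta)/2$.
\end{proof}

\begin{remark}
The symmetry assumption cannot simply be dropped. Appendix \ref{asym} gives
asymmetric Poisson inputs for which the overlap rate of SQF exceeds that of
a HoL policy by an arbitrarily large factor.
\end{remark}

\section{Empty queue probability under SQF}\label{EQP}

We now let the distribution of $\T$ vary. The upper bound on $c_\sq$ comes
from a family of inequalities, one for each square $[0,v]^2$. The
distribution enters them through a single monotone function, which a change
of variable then removes.

\subsection{A family of test functions}

Let $W=1+R+R*R+\cdots$ be the renewal function of the defective distribution
$R$. It satisfies
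\begin{equation}\label{ren}
W(u)=1+\int_0^uW(u-z)\,\dd R(z),\qquad u\ge0.
\end{equation}
It is continuous and non-decreasing, with $W(0)=1$ and limit
$w_\infty=1/(1-\varrho/2)<2$. For $u,x\ge0$, put
$$
\tau_u(x)=\int_0^{\min(x,u)}W(u-z)\,\dd z.
$$
This is the mean emptying time of a finite dam of capacity $u$ fed by one of
the two inputs (see \cite{Tak} for such dams), although we only use the
formula. The function $\tau_u(x)$ is non-decreasing in $u$ and is constant
in $x$ for $x\ge u$. For $0\le x\le u$, equation \eqref{ren} gives
\begin{equation}\label{dam}
\frac\lambda2\,\E[\tau_u(x+\T)-\tau_u(x)]
=\int_0^{u-x}W(u-x-z)\,\dd R(z)=W(u-x)-1.
\end{equation}

\begin{prop}\label{square}
In the stationary regime of SQF, for every $v\ge0$,
\begin{equation}\label{sqineq}
\E\big[W(Y);\,X=0,\ Y\le v\big]\le(1-\varrho)\,\frac{W(v)}{2-W(v)}.
\end{equation}
\end{prop}

\begin{proof}
Let $\kappa=1/(2-W(v))\ge1$ and define
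$$
f(x,y)=\begin{cases}
\kappa\,[\tau_v(x)+\tau_v(y)]-\tau_y(x)&\text{if }y\le v,\\
\kappa\,\tau_v(v)&\text{if }y>v.
\end{cases}
$$
The flow passes from one region to the other only at $(0,v)$, where the two
expressions agree. Thus $f$ is bounded and Lipschitz along the flow, and
\eqref{bal} applies. Arrivals never decrease $y$, so $\mathcal Af=0$ for
$y>v$.

Suppose that $y\le v$ and that an arrival leads to $(x',y')$. We claim that
\begin{equation}\label{after}
f(x',y')\le\kappa\,[\tau_v(x')+\tau_v(y')]-\tau_y(x').
\end{equation}
If $y'\le v$, this holds because $y'\ge y$. If $y'>v$, it holds because
$\tau_v(y')=\tau_v(v)$ and $\kappa\tau_v(x')\ge\tau_y(x')$.

The bracket in \eqref{after} does not depend on the order of the two
workloads. The term $\tau_y(x')$ equals $\tau_y(x+\T)$ for the short stream
and $\tau_y(x)$ for the long stream. By \eqref{dam},
$$
\mathcal Jf(x,y)\le\kappa\,[W(v-x)+W(v-y)-2]-W(y-x)+1.
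$$
We add the derivative along the flow in each of three cases.
\begin{itemize}
\item If $x>0$, then $\mathcal Df=-\kappa W(v-x)+W(y-x)$, so
$$\mathcal Af\le\kappa[W(v-y)-2]+1\le0.$$
\item If $x=0<y$, then $\mathcal Df=-\kappa W(v-y)$, so
$$\mathcal Af\le\kappa[W(v)-2]-W(y)+1=-W(y).$$
\item If $y=0$, then $\mathcal Df=0$, so
$$\mathcal Af\le\kappa[2W(v)-2]=\kappa W(v)-W(0).$$
\end{itemize}
Altogether,
$\mathcal Af\le-W(y)\ind_{\{x=0,\,y\le v\}}+\kappa W(v)\ind_{\{y=0\}}$.
Since $\P(Y=0)=1-\varrho$, equation \eqref{bal} gives \eqref{sqineq}.
\end{proof}

\subsection{Distribution-free bounds}

The extremal behavior is exhibited by the Pareto distributions
\begin{equation}\label{pareto}
\P(\T>z)=(1+z)^{-1-\gamma},\qquad\gamma>0.
\end{equation}
For these $\mu=\gamma$, and we take $\lambda=\varrho\gamma$ to keep the load
fixed.

\begin{theorem}\label{bounds}
Consider the symmetric case with a fixed load $\varrho\in(0,1)$.

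\textbf{a)} For every distribution of $\T$, we have
$e^\varrho-1\le c_\sq\le\ell$.

\textbf{b)} For the distributions \eqref{pareto}, $c_\sq\to\ell$ as
$\gamma\downarrow0$.
\end{theorem}

\begin{proof}
\textbf{a)} For $1\le w<w_\infty$, apply \eqref{sqineq} to the largest $v$
such that $W(v)=w$. This gives
$$
N(w):=\E\big[W(Y);\,X=0,\ W(Y)\le w\big]\le(1-\varrho)\frac{w}{2-w}.
$$
Letting $v\to\infty$ in \eqref{sqineq} gives the same bound for
$w=w_\infty$. Since
$1/W(Y)=1/w_\infty+\int_{W(Y)}^{w_\infty}w^{-2}\dd w$, we obtain
\begin{align*}
1-\beta_\sq=\P(X=0)&=\frac{N(w_\infty)}{w_\infty}
+\int_1^{w_\infty}\frac{N(w)}{w^2}\,\dd w\\
&\le(1-\varrho)\left[\frac1{2-w_\infty}
+\int_1^{w_\infty}\frac{\dd w}{w(2-w)}\right]
=1-\frac\varrho2+\frac{1-\varrho}{2}\,\ell.
\end{align*}
By \eqref{betac}, this is the inequality $c_\sq\le\ell$.

For the lower bound, let $Q(v)=\P(X=0,Y\le v)$, so that $Q(0)=1-\varrho$.
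Given $v<v'$, take $f(x,y)=\min(y,v')-\min(y,v)$. Then
$\mathcal Df=-\ind_{\{x=0,\,v<y\le v'\}}$ and $\mathcal Jf\ge0$. After the
arrival of a job of size $\T$ the larger workload is at least $\T$, so
$\mathcal Jf\ge2[R(v')-R(v)]$ for $y\le v$. Equation \eqref{bal} yields
$$
Q(v')\ge Q(v)\big(1+2[R(v')-R(v)]\big).
$$
Multiplying these inequalities along finer and finer partitions gives
$Q(v)\ge(1-\varrho)e^{2R(v)}$. Finally $\P(Y-X\le v)\ge Q(v)$, and
\eqref{csqf} shows that
$$
c_\sq\ge2\int_0^\infty e^{2R(v)}\dd R(v)=e^\varrho-1.
$$

\textbf{b)} Since $Y-X\le U$, formulas \eqref{csqf} and \eqref{PK} give
$$
c_\sq\ge\sum_{n\ge0}\varrho^{n+1}\,\P(Z_1+\dots+Z_n\le Z_0).
$$
Under \eqref{pareto}, the variables $\xi_k=(1+Z_k)^{-\gamma}$ are uniform on
$[0,1]$. Let $n\ge1$. If $\xi_k\ge n^\gamma\xi_0$ for $k=1,\dots,n$, then
$1+Z_k\le(1+Z_0)/n$ for these $k$, and hence $Z_1+\dots+Z_n\le Z_0$. The
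former event has probability $n^{-\gamma}/(n+1)$. Therefore
$$
c_\sq\ge\varrho+\sum_{n\ge1}\frac{\varrho^{n+1}}{n+1}\,n^{-\gamma},
$$
and the right-hand side tends to $\ell$ as $\gamma\downarrow0$.
\end{proof}

By Theorems \ref{optimal} and \ref{bounds}, the supremum of $p$ over all
non-anticipating policies and all service time distributions is
$1-3\varrho/4+(1-\varrho)\ell/4$.

\section{Anticipating policies}\label{ANT}

We turn to the last part of Problem \ref{pb}. The optimum is first
identified on each sample path, and then evaluated in the symmetric case.

\subsection{Reduction to fair queueing}

In this subsection the input is any deterministic sequence of jobs, with
finitely many arrivals in bounded time and with finite busy periods. Fix
weights $w_1,w_2>0$ with $w_1+w_2=1$. The \emph{waiting cost} of a policy is
$$
C(t)=\sum_{i=1}^2w_i\int_0^t\big(\ind_{\{U_i>0\}}-I_i\big)\dd s
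=\int_0^t\ind_{\{U_1>0,\,U_2>0\}}\,(w_1I_2+w_2I_1)\,\dd s.
$$
For equal weights, $C=O/2$. Fair queueing serves queue $\sharp i$ at rate
$w_i$ whenever both queues are non-empty. Its workloads, rates and overlap
are marked with a hat, and its waiting cost is $2w_1w_2\widehat O(t)$.

\begin{theorem}\label{half}
For any such input, every policy satisfies
$$
C(t)\ge w_1w_2\,\widehat O(t),\qquad t\ge0.
$$
There is an anticipating policy for which equality holds whenever the system
is empty.
\end{theorem}

\begin{proof}
The function $\Delta=\widehat U_1-U_1=U_2-\widehat U_2$ is Lipschitz and
vanishes at $0$. Put $\Psi=w_2\Delta^++w_1\Delta^-\ge0$. For the inequality,
it suffices to show that almost everywhere
\begin{equation}\label{pot}
w_1w_2\,\widehat O'+\Psi'\le C'.
\end{equation}
Where $\Delta>0$, both $\widehat U_1$ and $U_2$ are positive. Thus
$\widehat I_1\ge w_1$, and
$$
w_1w_2\,\widehat O'+\Psi'\le w_1w_2+w_2(I_1-\widehat I_1)\le w_2I_1\le C'.
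$$
The last step holds because $I_1>0$ forces $U_1>0$. The case $\Delta<0$
follows by exchanging the queues. Almost everywhere on $\{\Delta=0\}$ we
have $\Delta'=\Psi'=0$. There the two policies have the same workloads and
rates, so $C'=2w_1w_2\widehat O'$. This proves \eqref{pot}.

To attain the bound, we serve first the queue that fair queueing would
finish first. The same rule, applied to individual jobs, underlies packet
fair queueing \cite{DKS} and the Fair Sojourn Protocol \cite{FH}.

Let $t_0$ be a time at which both queues become non-empty under fair
queueing. Let $t_1$ be the first later time at which one of them, say queue
$\sharp i$, is drained, so that $\widehat U_i(t_1-)=0$. On $[t_0,t_1)$, give
queue $\sharp i$ preemptive priority over the other queue $\sharp j$.
Outside such intervals, follow fair queueing.

Assume inductively that the two policies have the same workloads at $t_0$.
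On $[t_0,t_1)$ we then have $U_i\le\widehat U_i$, and hence
$U_j\ge\widehat U_j>0$. It follows that the workloads agree again at $t_1$.
Queue $\sharp i$ has therefore received the service $w_i(t_1-t_0)$, as under
fair queueing. It never waits, and queue $\sharp j$ waits exactly while
queue $\sharp i$ is served. The interval thus adds $w_jw_i(t_1-t_0)$ to $C$
and $t_1-t_0$ to $\widehat O$.
\end{proof}

\subsection{Integral representation}

We return to the symmetric case and take $w_1=w_2=1/2$. For the stationary
fair queueing system and $\Re(s)\ge0$, let
$$
G(s)=\E\big[e^{-s\widehat U_1};\ \widehat U_1>0=\widehat U_2\big].
$$
The overlap rate of fair queueing is $\varrho-2G(0)$. By Theorem \ref{half}
and the renewal reward theorem, the smallest overlap rate of an anticipating
policy is half of this. In view of \eqref{betac},
\begin{equation}\label{cG}
c^*=\frac{2G(0)}{1-\varrho}.
\end{equation}

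We compute $G(0)$ by the method of Cohen and Boxma \cite{CB}, which
parametrizes the zeros of the kernel by a busy period transform. Set
$b(s)=\E e^{-s\T}$, $b_e(s)=\E e^{-sZ_0}$ and
$$
\varphi(s)=s-\lambda(1-b(s))=s\,(1-\varrho b_e(s)).
$$
Let $P$ be a busy period of the global $M/G/1$ queue, and put
$\Phi(q)=q+\lambda(1-\E e^{-qP})$. The Kendall--Tak\'acs equation
$\E e^{-qP}=b(\Phi(q))$ \cite{Tak} shows that $\varphi(\Phi(q))=q$ for
$\Re(q)\ge0$.

For $\omega>0$, the point $s=\Phi(i\omega)$ satisfies $\Re(s)\ge0$. It also
satisfies $\Im(s)>0$, because $s=i\omega/(1-\varrho b_e(s))$ and
$|b_e(s)|\le1$. We can therefore define the angle
\begin{equation}\label{theta}
\theta(\omega)=\arctan\frac{\Re(s)}{\Im(s)}
=\arg\big(1-\varrho b_e(s)\big)\in[0,\pi/2).
\end{equation}

We need the following form of the Kramers--Kronig relation, which is proved
in Appendix \ref{KK}.

\begin{lemma}\label{kk}
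Let $f$ be bounded and continuous on $\{\Re(q)\ge0\}$, analytic in its
interior and real on the real half-line, with $f(q)\to0$ as $q\to+\infty$.
If $\Im f(i\omega)\le0$ for all $\omega>0$, then
$$
f(0)=-\frac2\pi\int_0^\infty\Im f(i\omega)\,\frac{\dd\omega}\omega.
$$
\end{lemma}

\begin{prop}\label{angles}
For every distribution of $\T$, we have $0\le\theta\le\pi/4$ and
\begin{equation}\label{two}
c^*=\frac2\pi\int_0^\infty\tan\theta(\omega)\,\frac{\dd\omega}\omega,
\qquad
\ell=\frac2\pi\int_0^\infty\theta(\omega)\,\frac{\dd\omega}\omega.
\end{equation}
\end{prop}

\begin{proof}
The argument for \eqref{bal} applies equally to fair queueing. Use it with
the test function $e^{-s_1u_1-s_2u_2}$, where $\Re(s_1),\Re(s_2)\ge0$. If
$F$ is the Laplace transform of $(\widehat U_1,\widehat U_2)$, we obtain
$$
[\varphi(s_1)+\varphi(s_2)]F(s_1,s_2)+(s_1-s_2)[G(s_1)-G(s_2)]
=(1-\varrho)(s_1+s_2).
$$
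The first term vanishes for $s_1=\Phi(i\omega)$ and $s_2=\overline{s_1}$.
What remains is
$$
-\Im\,G(\Phi(i\omega))=\frac{1-\varrho}{2}\,\tan\theta(\omega).
$$
Lemma \ref{kk} for $f=G\circ\Phi$, together with \eqref{cG}, gives the first
identity. For the second, take $f(q)=-\log(1-\varrho b_e(\Phi(q)))$. This
function is bounded, vanishes at $+\infty$ and equals $\ell$ at $0$, and
$-\Im f(i\omega)=\theta(\omega)$ by \eqref{theta}.

To bound $\theta$, observe that $e^{-u}\cos v-1+u\ge0$ for $0\le v\le u$.
This is clear when $u\ge2$. When $u<2$ it suffices to treat $v=u$; the
expression then vanishes at $0$ and has derivative
$$
1-e^{-u}(\cos u+\sin u)\ge1-e^{-u}(1+u)\ge0.
$$
Consequently, if $\Re(s)>\Im(s)>0$, then
$$
\Re\,\varphi(s)=(1-\varrho)\Re(s)+\lambda\,\E\,\Re\big(e^{-s\T}-1+s\T\big)>0.
$$
This is impossible for $s=\Phi(i\omega)$, so $\theta(\omega)\le\pi/4$.
\end{proof}

\subsection{Sharp bounds}

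The remaining inequalities in \eqref{chain} follow by comparing the two
integrals in \eqref{two}.

\begin{theorem}\label{offline}
Consider the symmetric case with $0<\varrho<1$.

\textbf{a)} For every distribution of $\T$, we have $\ell<c^*\le4\ell/\pi$.

\textbf{b)} For the distributions \eqref{pareto} at a fixed load,
$c^*\to\ell$ as $\gamma\downarrow0$.

\textbf{c)} For a fixed distribution with $\E\T^2<\infty$, we have
$c^*/\ell\to4/\pi$ as $\lambda\uparrow\mu$.
\end{theorem}

\begin{proof}
\textbf{a)} We have $\theta<\tan\theta\le4\theta/\pi$ on $(0,\pi/4]$.
Moreover $\theta$ is positive on a set of positive measure, since $\ell>0$.
The claim follows from Proposition \ref{angles}.

\textbf{b)} The density $k(z)=\gamma(1+z)^{-1-\gamma}$ of $Z_0$ is
decreasing and satisfies $zk(z)\le\gamma$. Let $s=u+iv$ with $u\ge0$ and
$v>0$. Cutting the integral below at the zeros of the sine gives an
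alternating series with decreasing terms, so
$$
|\Im b_e(s)|=\left|\int_0^\infty e^{-uz}k(z)\sin(vz)\,\dd z\right|
\le\int_0^{\pi/v}vz\,k(z)\,\dd z\le\pi\gamma.
$$
By \eqref{theta}, $\tan\theta(\omega)\le\pi\gamma/(1-\varrho)$ for all
$\omega$. Hence $\tan\theta=(1+o(1))\theta$ uniformly in $\omega$ as
$\gamma\downarrow0$, and \eqref{two} gives the limit.

\textbf{c)} Fix $\varepsilon\in(0,1)$. Take any sequence of loads
$\varrho\uparrow1$ and of frequencies $\omega$ with
\begin{equation}\label{range}
(1-\varrho)^{2-\varepsilon}\le\omega\le(1-\varrho)^\varepsilon.
\end{equation}
The points $s=\Phi(i\omega)$ are bounded, and each of their limit points
satisfies $s(1-b_e(s))=0$. Since $Z_0$ has a density, $|b_e(s)|<1$ for
$s\ne0$ with $\Re(s)\ge0$. Therefore $s\to0$.

Let $m=\E Z_0$, which is finite by assumption. The inequality
$\omega=|\varphi(s)|\le|s|(1-\varrho+m|s|)$ and \eqref{range} imply that
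$|s|/(1-\varrho)\to\infty$. It follows that
$$
i\omega=s\,[1-\varrho+\varrho(1-b_e(s))]=m\,s^2(1+o(1)).
$$
Thus $\arg s\to\pi/4$, which shows that $\theta\to\pi/4$ uniformly on the
range \eqref{range}. That range has measure $(2-2\varepsilon)\ell$ for
$\dd\omega/\omega$. By \eqref{two},
$\liminf c^*/\ell\ge4(1-\varepsilon)/\pi$. We conclude by letting
$\varepsilon\downarrow0$ and using \textbf{a)}.
\end{proof}

\section{Conclusion}\label{CL}

For two symmetric queues, no non-anticipating policy improves on the empty
queue probability of SQF. The other two freedoms in Problem \ref{pb} bring
little. Evaluating \eqref{defc} and \eqref{chain} numerically over all
loads, a change of distribution moves $p_\sq$ by at most about $0.021$.
Allowing anticipation as well raises it by at most about $0.041$. In every
case the optimum tends to $1/4$ as $\varrho\uparrow1$, uniformly in the
distribution. With anticipation and finite variance, its distance to $1/4$
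is equivalent to $(1-\varrho)\ell/\pi$.

Three questions are not settled here. We have not found the exact infimum of
$c_\sq$. We do not know whether SQF remains optimal for three or more
symmetric queues, since Lemma \ref{transfer} relies on the state being
determined by the total workload once a queue is empty. Finally, Theorem
\ref{half} identifies the anticipating optimum for asymmetric inputs, but
not the best non-anticipating policy.

\appendix

\section{An asymmetric example}\label{asym}

Let the queues receive Poisson streams of jobs of sizes $1$ and
$\varepsilon$, with loads $\varrho_1=(1-\varrho_2)/2$ and $\varrho_2<1$,
respectively. The total load is $\varrho=(1+\varrho_2)/2$. If queue
$\sharp1$ has HoL priority, then $\beta\le\P(U_1>0)=\varrho_1$. We show that
$$
\liminf_{\varepsilon\downarrow0}\beta_\sq\ge\varrho_1\,\frac{L-1}{2},
\qquad\text{where }L=\frac1{2(1-\varrho_2)}.
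$$
The factor $(L-1)/2$ is unbounded as $\varrho_2\uparrow1$.

The Pollaczek--Khinchine formula for the merged input gives
$$
\P(U\le1/8)\ge(1-\varrho)\sum_{0\le n\le1/(8\varepsilon)}\varrho_2^n
\longrightarrow\frac12.
$$
Consider an arrival at queue $\sharp1$, and count time and input from that
instant. Call it \emph{good} if it finds $U\le1/8$ and if
$|A_2(t)-\varrho_2t|\le1/16$ for $0\le t\le L$. The second condition is
independent of the first, and its probability tends to $1$ by the law of
large numbers. Since Poisson arrivals see time averages, good arrivals occur
at rate at least $\varrho_1(1/2-o(1))$.

Suppose that queue $\sharp2$ had priority on the interval $[0,L]$ following
a good arrival. Its workload would stay at most $1/8+2/16=1/4$, and its
total idle time would be at most $(1-\varrho_2)L+1/16=9/16$. Hence
$U_1\ge7/16>U_2$ throughout, so SQF coincides with this priority rule on
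$[0,L]$. The overlap on the interval is then at least $L-1$. The intervals
attached to different good arrivals are disjoint, because $U>1/8$ on each of
them. This proves the claim.

\section{Proof of Lemma \ref{kk}}\label{KK}

For $0<q<q'$, integrate
$$
f(\zeta)\left[\frac{2\zeta}{\zeta^2-q^2}-\frac{2\zeta}{\zeta^2-q'^2}\right]
$$
around a large half-disc in the right half-plane. The residues are $f(q)$
and $-f(q')$, and the integrand is $O(|\zeta|^{-3})$ at infinity. Using
$f(-i\omega)=\overline{f(i\omega)}$, we find
$$
f(q)-f(q')=-\frac2\pi\int_0^\infty\Im f(i\omega)
\left[\frac{\omega}{\omega^2+q^2}-\frac{\omega}{\omega^2+q'^2}\right]\dd\omega.
$$
As $q\downarrow0$ and $q'\uparrow\infty$, the bracket increases to
$1/\omega$. Monotone convergence completes the proof.

\begin{thebibliography}{99}

\bibitem{Asm} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed.,
Springer, 2003.

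\bibitem{AC} R. Atar and A. Cohen, \emph{Serve the shortest queue and Walsh
Brownian motion}, arXiv:1802.02748, 2018.

\bibitem{CB} J. W. Cohen and O. J. Boxma, \emph{Boundary Value Problems in
Queueing System Analysis}, North-Holland, 1983.

\bibitem{DKS} A. Demers, S. Keshav and S. Shenker, \emph{Analysis and
simulation of a fair queueing algorithm}, Proc. ACM SIGCOMM, 1989.

\bibitem{FI} G. Fayolle and R. Iasnogorodski, \emph{Two coupled processors:
the reduction to a Riemann--Hilbert problem}, Z. Wahrsch. Verw. Gebiete 47
(1979).

\bibitem{FH} E. J. Friedman and S. G. Henderson, \emph{Fairness and
efficiency in web server protocols}, Proc. ACM SIGMETRICS, 2003.

\bibitem{GS} F. Guillemin and A. Simonian, \emph{Stationary analysis of the
Shortest Queue First service policy}, arXiv:1305.3490, 2013.

\bibitem{GS2} F. Guillemin and A. Simonian, \emph{Stationary analysis of the
``Shortest Queue First'' service policy: the asymmetric case},
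arXiv:1305.3496, 2013.

\bibitem{KC} J.-H. Kim and K.-Y. Chwa, \emph{Non-clairvoyant scheduling for
weighted flow time}, Inform. Process. Lett. 87 (2003).

\bibitem{KMM} A. G. Konheim, I. Meilijson and A. Melkman,
\emph{Processor-sharing of two parallel lines}, J. Appl. Probab. 18 (1981).

\bibitem{MPT} R. Motwani, S. Phillips and E. Torng, \emph{Nonclairvoyant
scheduling}, Theoret. Comput. Sci. 130 (1994).

\bibitem{Sch} L. Schrage, \emph{A proof of the optimality of the shortest
remaining processing time discipline}, Oper. Res. 16 (1968).

\bibitem{Tak} L. Tak\'acs, \emph{Combinatorial Methods in the Theory of
Stochastic Processes}, Wiley, 1967.

\bibitem{WHO} A. Wierman, M. Harchol-Balter and T. Osogami, \emph{Nearly
insensitive bounds on SMART scheduling}, Proc. ACM SIGMETRICS, 2005.

\end{thebibliography}

\end{document}
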